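\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{result}{Result}

\newcommand{\opt}{\mathcal{O}}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}

\begin{document}

\title{A Short Proof of the Welfare Guarantee of\\ Random Serial Dictatorship in One-sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ agents and $n$ items, with values in $[0,1]$ and maximum social
welfare $\nu$. Adamczyk, Sankowski and Zhang used martingales to show that
{\em Random Serial Dictatorship} has expected welfare at least
$\frac1e\frac{\nu^2}{n}$. We give a proof that compares two runs of the
mechanism and then computes the area of a triangle. It applies in their model,
where ties are broken uniformly at random, and also when ties are broken by
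fixed lists. It improves the bound to $\frac12\frac{\nu^2}{n}$, and the constant
$\frac12$ is optimal for this mechanism. For tie-breaking that may depend on
earlier steps, a separate short induction recovers the constant $\frac1e$.
\end{abstract}

\section{Introduction}

In a one-sided matching problem, each of $n$ agents is to receive one of $n$
indivisible items, and no money changes hands. Assigning dormitory rooms to
students is a typical example. The standard mechanism for this task is
{\em Random Serial Dictatorship (RSD)}: the agents come in a uniformly random
order, and each takes an item she likes best among those still free.

How much social welfare does RSD secure? Adamczyk, Sankowski and
Zhang~\cite{ASZ} answered this for {\em normalized von Neumann-Morgenstern
preferences}, meaning that all values lie in $[0,1]$. Their main
theorem~\cite[Theorem~3]{ASZ} says that if the best matching has welfare $\nu$,
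then RSD has expected welfare at least $\frac1e\frac{\nu^2}{n}$. Their proof
follows the optimal edges whose agent and item are both still unmatched. It
uses three martingale arguments, a comparison with a logarithmic integral,
Jensen's inequality and an estimate of the exponential function.

We follow only the {\em items}. Let the agents arrive at independent uniform
times in $[0,1]$. The probability that an agent finds her optimal item free is
at least the expected time for which that item stays free. The optimal edges
whose items are free at time $t$ have expected total value at least $\nu-nt$.
So the expected welfare is at least the area of the triangle under the line
$\nu-nt$. This argument needs none of the tools above, and it gives the right
constant.

\begin{result}
For values in $[0,1]$, with ties broken uniformly at random as in~\cite{ASZ} or
by fixed lists, RSD has expected welfare at least $\frac12\frac{\nu^2}{n}$. No
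constant larger than $\frac12$ is valid for all instances.
\end{result}

Section~\ref{sec:main} proves this result, and with it the theorem
of~\cite{ASZ}. The two sections after it are supplements. Although RSD is defined
in~\cite{ASZ} with random ties, the proof given there also allows an agent to
break ties according to what happened before her turn. We cover that generality
by induction on $n$. The same induction removes the martingale from their
analysis of {\em dichotomous preferences}, where all values are $0$ or $1$.

\begin{result}[bounds of~\cite{ASZ}, reproved]
For values in $[0,1]$, with tie-breaking that may depend on the past but not on
the future order, RSD has expected welfare at least $\frac1e\frac{\nu^2}{n}$. For
values in $\{0,1\}$, with ties broken uniformly at random, it has expected
welfare at least $\frac{\nu}{3}$.
\end{result}

\subsection{Related work}

Independently of~\cite{ASZ}, Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ}
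showed that RSD is a $\Theta(\sqrt n)$-approximation for unit-range preferences.
They observe that one step destroys at most two optimal edges. This count is
short, but for $1\ll\nu\ll n$ it yields only about $\frac14\frac{\nu^2}{n}$, so it
does not imply the theorem of~\cite{ASZ}.

The work closest to ours in method is by Bhalgat, Chakrabarty and
Khanna~\cite{BCK}. They proved that, in expectation, a $\frac12-o(1)$ fraction of
the agents do at least as well under RSD as in any given matching. Their Claim~1
rests on the fact that inserting an agent never frees an item, and their analysis
of the probabilistic serial mechanism sums the times at which the items run out.
We use both ideas, and Theorem~\ref{thm:main} can be read as a weighted form of
their bound with no error term. The device of drawing independent ranks from
$[0,1]$ and comparing with the run in which one vertex is deleted is taken from
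the analysis by Devanur, Jain and Kleinberg~\cite{DJK} of the RANKING algorithm
of Karp, Vazirani and Vazirani~\cite{KVV}. Krysta et al.~\cite{KMRZ} applied that
device to a version of RSD in which agents receive only acceptable items, in
order to bound the size of the matching. Our contribution is to combine these
ideas into a direct proof of the welfare bound with its optimal constant.

The one-step estimates in Sections~\ref{sec:adaptive} and~\ref{sec:dich} are
essentially those of~\cite{ASZ}; we change how they are added up. Induction on the
first step of RSD was used for metric costs by Caragiannis et al.~\cite{CFFHT}.
No result of the cited papers is assumed below.

\section{Preliminaries}

\paragraph{The model}
There are a set $A$ of agents and a set $I$ of items, with $|A|=|I|=n$. Agent $a$
has value $v_a(i)\in[0,1]$ for item $i$. The welfare of a matching is the sum of
the agents' values for their items. Fix a perfect matching $\opt$ of maximum
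welfare, let $\opt_a$ be the item it gives to $a$, and put
\[
w_a=v_a(\opt_a),\qquad \nu=\sum_{a\in A}w_a\le n .
\]
We write $W$ for the expected welfare of RSD.

\paragraph{RSD and tie-breaking}
Ties are broken {\em by fixed lists} if each agent lists the items by
non-increasing value before the order of the agents is drawn, and at her turn
takes the first free item on her list. In~\cite{ASZ} an agent takes a uniformly
random one of her favorite free items. Since she chooses only once, this is the
same as shuffling the tied items on her list in advance, independently of
everything else. A lower bound on $W$ for all fixed lists therefore holds for
random ties too, by averaging over the shuffles.

\section{Normalized preferences and RSD}\label{sec:main}

\begin{thm}\label{thm:main}
If all values lie in $[0,1]$, and ties are broken uniformly at random or by fixed
lists, then $W\ge\frac{\nu^2}{2n}$.
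\end{thm}

\begin{proof}
Fix the lists. Generate the order by giving the agents independent uniform
arrival times $t_a\in[0,1]$. Let $I^t$ be the set of items not taken before time
$t$. Let $I^t_{-a}$ be the corresponding set in the run where agent $a$ is absent
and all others keep their times.

First, $I^t\subseteq I^t_{-a}$ for all $t$. Indeed, the two sets start equal, and
the arrival of $a$ shrinks only the first. When another agent arrives, she
removes her top item from the second set. If this item also lies in the first
set, then it is her top item there too, and she removes it from both.

Agent $a$ chooses from $I^{t_a}=I^{t_a}_{-a}$, and she gets value at least $w_a$
if this set contains $\opt_a$. The run without $a$ is independent of $t_a$, so her
expected value is at least
\[
w_a\int_0^1\pr{\opt_a\in I^t_{-a}}dt\;\ge\;w_a\int_0^1\pr{\opt_a\in I^t}dt .
\]

Finally, the nonnegative sum $\sum_a w_a\mathbf{1}[\opt_a\in I^t]$ starts at $\nu$
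and drops by at most $1$ with each arrival. The expected number of arrivals
before time $t$ is $nt$. Summing over the agents therefore gives
\[
W\;\ge\;\int_0^1\sum_{a\in A}w_a\,\pr{\opt_a\in I^t}dt
\;\ge\;\int_0^{\nu/n}(\nu-nt)\,dt\;=\;\frac{\nu^2}{2n}.\qedhere
\]
\end{proof}

The ratio $\sqrt{en}$ obtained in~\cite{ASZ} for unit-range preferences improves
accordingly, by the same deduction.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $\max_i v_a(i)=1$ for every
agent $a$. Then $W\ge\nu/\sqrt{2n}$.
\end{cor}

\begin{proof}
The first agent gets value $1$, so $W\ge1$ and $W^2\ge W\ge\frac{\nu^2}{2n}$.
\end{proof}

The constant $\frac12$ is tight already when all agents rank the items in the same
way, which is also the extreme case in~\cite{BCK}.

\begin{thm}
For all integers $1\le k\le n$ and all $\varepsilon\in(0,1)$ there is an instance
with values in $[0,1]$ and without ties in which $|\nu-k|\le\varepsilon$ and
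$W\le\frac{k(k+1)}{2n}+\varepsilon$. Hence the constant $\frac12$ in
Theorem~\ref{thm:main} cannot be increased.
\end{thm}

\begin{proof}
Let $A=I=\{1,\dots,n\}$, $\delta=\varepsilon/n$ and
\[
v_a(i)=(1-\delta)\,\mathbf{1}[i\le a\le k]+\delta\,\frac{n-i}{n}.
\]
The identity matching has welfare at least $k-\varepsilon$, and no matching has
more than $k+\varepsilon$. Every $v_a$ is strictly decreasing, so the $j$th agent
to arrive takes item $j$. Each agent thus receives a uniformly random item, and
$W\le\sum_{a=1}^k\frac an+\varepsilon$. For the last claim, let $\varepsilon\to0$
and then let $k=n\to\infty$.
\end{proof}

\section{Adaptive tie-breaking and RSD}\label{sec:adaptive}

Call tie-breaking {\em adaptive} if an agent's choice among her favorite free
items may depend on the earlier steps and on coin flips, but not on the order of
the agents still to come. The inclusion $I^t\subseteq I^t_{-a}$ can then fail, so we
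argue differently. The first inequality below is the sharper bound that appears
inside the proof in~\cite{ASZ}.

\begin{thm}
Let $\varphi(x)=x-1+e^{-x}$. If all values lie in $[0,1]$ and tie-breaking is
adaptive, then $W\ge n\,\varphi(\nu/n)\ge\frac{\nu^2}{en}$.
\end{thm}

\begin{proof}
Put $x=\nu/n$. We prove $W\ge n\varphi(x)$ by induction on $n$. For $n=1$ we have
$W=x\ge\varphi(x)$. For $n>1$, let the first agent $a$ take item $i$. She gets at
least $w_a$, and $\ex{w_a}=x$. Given this step, the rest of the run is RSD with
adaptive tie-breaking on the instance without $a$ and $i$. Let $\nu'$ be the maximum
welfare of that instance. Deleting the edges of $\opt$ at $a$ and at $i$ shows that
$\nu'\ge\nu-w_a-1$, so $\ex{\nu'}\ge(n-1)x-1$.

The convex function $\varphi$ lies above its tangent at $x$, whose slope is
$\varphi'(x)=1-e^{-x}=x-\varphi(x)\ge0$. With the induction hypothesis this gives
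\[
W\;\ge\;x+(n-1)\,\ex{\varphi\Bigl(\frac{\nu'}{n-1}\Bigr)}
\;\ge\;x+(n-1)\varphi(x)-\varphi'(x)\;=\;n\varphi(x).
\]
For the second inequality, Taylor's formula and $x\le1$ give
\[
\varphi(x)=x^2\int_0^1(1-s)e^{-sx}\,ds\;\ge\;x^2\varphi(1)=\frac{x^2}{e}.\qedhere
\]
\end{proof}

The same formula shows that $\varphi(x)\le x^2/2$. So for random ties and for fixed
lists, Theorem~\ref{thm:main} implies this sharper bound as well.

\section{Dichotomous preferences and RSD}\label{sec:dich}

\begin{thm}
If all values lie in $\{0,1\}$ and ties are broken uniformly at random, then
$W\ge\nu/3$.
\end{thm}

\begin{proof}
We use induction on $n$; for $n=1$ we have $W=\nu$. For $n>1$, define $a$, $i$ and
$\nu'$ as in the previous proof. Let $p$ be the fraction of agents who have value
$1$ for some item, so that $p\ge\nu/n$. With probability $p$, agent $a$ is one of
them. She then gets value $1$, and deleting the edges of $\opt$ at $a$ and at $i$
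costs at most $2$. Otherwise $w_a=0$ and $i$ is uniform in $I$, so the deletion
costs $\nu/n\le p$ in expectation. Hence $\ex{\nu'}\ge\nu-3p$, and
$W\ge p+\ex{\nu'}/3\ge\nu/3$.
\end{proof}

\section{Open question}

Section~\ref{sec:main} determines the leading constant but leaves a lower-order gap
between $\frac{k^2}{2n}$ and $\frac{k(k+1)}{2n}$. In the setting of
Theorem~\ref{thm:main}, is $W\ge\frac{k(k+1)}{2n}$ whenever $\nu$ is an integer $k$?

\end{document}
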